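\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Polynomial Queue Lengths Without Fast Mixing:\\
CSMA with a Fluctuating Fugacity on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CSMA scheduling based on parallel Glauber dynamics is known to keep queue lengths polynomial on a
$1/\Delta$ fraction of the capacity region, where $\Delta$ is the maximum degree of the interference graph.
The proof rests on fast mixing, which fails at slightly higher fugacities. We ask how much of the capacity
region the same dynamics can serve without mixing. We let the fugacity follow a slow random walk that is
common to all links and ignores the state of the network. Combined with queue-based priorities and periodic
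restarts, this gives an average total queue length of $O(n^2\log n)$ on an
$\Omega\big((\log\Delta/\log\log\Delta)^2/\Delta\big)$ fraction of the capacity region, for every $n$-link
network of fixed maximum degree $\Delta\ge16$. The links use carrier sensing, their own queue lengths, the
values of $n$ and $\Delta$, and a shared clock and random sequence. For large $\Delta$, there are networks in
which fixed-parameter CSMA with fugacities at most one has exponentially long queues at such loads. Assuming
the Covering Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, no polynomial-time scheduler,
even a centralized one, improves on our fraction by more than a factor $O((\log\log\Delta)^2)$.
\end{abstract}

\section{Introduction}

A wireless scheduler has to pick, in every time slot, an independent set of the interference graph. Maximum
Weighted Scheduling (MWS) stabilizes all rates in the interior of the capacity region \cite{TE}, but it solves
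an NP-hard problem in each slot. CSMA algorithms reach the same region by running Glauber dynamics on the
independent sets \cite{JW,RSS,NTS}, at the price of queues that may be exponentially long. Some price is
unavoidable. Under standard complexity assumptions, no efficient scheduler has polynomial queue lengths on a
constant fraction of the capacity region of every graph \cite{STT}.

For graphs of maximum degree $\Delta$, Jiang, Leconte, Ni, Srikant and Walrand \cite{JLNSW} proved a positive
result. At loads below $1/\Delta$ of capacity the required fugacities are below $1/(\Delta-1)$, and parallel
Glauber dynamics (PGD) on $n$ links mixes in $O(\log n)$ slots. They obtained queues of length $O(\log n)$ per
link with fixed fugacities, and of total length $O(n^3\log n)$ with adaptive ones. Queue bounds independent of
$n$ are known at light load \cite{SA}, and at high load for networks with geometric structure \cite{SS,LM}. On
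general graphs, however, Glauber dynamics can take exponential time to mix once the fugacity passes a threshold
of about $e/\Delta$ \cite{MWW}.

In a mixing time analysis, a change of fugacity is a disturbance which the chain must be given time to absorb.
In this paper we ask whether such changes can be put to use: \emph{does a fluctuating fugacity allow PGD to
serve, with polynomial queues, loads at which it cannot mix?} It does, and the fraction it reaches is, under a
complexity conjecture, nearly the best possible for any efficient scheduler. Our contributions are as follows.

\begin{itemize}
\item We prove a service guarantee for PGD whose log-fugacity performs a random walk with steps of order
$n^{-1/2}$ (Theorem~\ref{thm:service}). For fixed $\Delta\ge16$ it holds on every graph after $O(n)$ slots in
expectation. The proof uses an entropy balance in place of a mixing bound.

\item We turn this into a carrier sensing scheduler with average total queue length $O(n^2\log n)$ on a
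fraction
\[
\frac{c}{\Delta}\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^2
\]
of the capacity region, where $c>0$ is absolute (Theorem~\ref{thm:main}). The links know $n$ and $\Delta$ and
share a clock and a random sequence. They know neither the graph nor the arrival rates.

\item We show that for $\Delta\ge500$, fixed-parameter CSMA with fugacities at most one can have exponentially
long queues already at the fraction $80\log\Delta/\Delta$ (Theorem~\ref{thm:fixed}).

\item Assuming the Covering Unique Games Conjecture \cite{DK} and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we
show that for large $\Delta$ no polynomial-time scheduler guarantees polynomial queues beyond a fraction
$O(\log^2\Delta/\Delta)$ (Theorem~\ref{thm:hard}). The reduction is assembled from those of \cite{DMR} and
\cite{AKS}.
\end{itemize}
These results concern orders of growth. Our constant $c$ is very small, and we claim no improvement over
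\cite{JLNSW} at practical values of $\Delta$.

Two lines of work are closely related. The first analyzes Glauber dynamics before it mixes. Liu, Mohanty,
Raghavendra, Rajaraman and Wu \cite{LMRRW} observed that a reversible chain soon becomes \emph{locally
stationary}, and deduced that Glauber dynamics finds independent sets of density $\Omega(\log\Delta/\Delta)$
in triangle-free graphs; see also Davies and Tan \cite{DT}. We use this idea, with the neighborhood argument
of Shearer \cite{Shearer} and Alon \cite{Alon}, to obtain one of our two logarithmic factors. The other factor
comes from the fluctuations.

The second line approximates MWS centrally. Semidefinite rounding, following \cite{KMS}, gives a ratio of
order $\log\Delta/(\Delta\log\log\Delta)$ \cite{Halldorsson,Halperin}. For the unweighted problem, Bansal,
Gupta and Guruganesh \cite{BGG} reach $\log^2\Delta/\Delta$ up to $\log\log\Delta$ factors, by combining a
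semidefinite hierarchy with a coloring algorithm for locally colorable graphs. Our two factors mirror theirs,
with the random walk in the role of the semidefinite program. We do not claim that our schedules have nearly
maximum weight, and the Metropolis process has known limitations for that purpose \cite{CMRW}. We prove a
different inequality, which is enough for stability.

Section~\ref{sec:model} describes the model and the dynamics. Section~\ref{sec:service} states the service
guarantee, and Section~\ref{sec:proof} proves it. Section~\ref{sec:delay} contains the scheduler and its queue
length bound. Section~\ref{sec:limits} gives the two negative results, and Section~\ref{sec:conclusion}
concludes.

\section{Parallel Glauber Dynamics with a Fluctuating Fugacity}\label{sec:model}

Let $G=(V,E)$ be an interference graph with $n$ vertices (links) and maximum degree at most $\Delta$, where
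$\Delta\ge16$. A \emph{schedule} $\sigma$ is an independent set, which we identify with its indicator vector.
The capacity region $\Lambda$ is the convex hull of the schedules. Logarithms are natural unless a base is
shown. In asymptotic statements about $n$, constants may depend on $\Delta$.

The arrivals $a_v(t)$ are independent Bernoulli variables with means $\nu_v$. The queues start empty and obey
\[
Q_v(t+1)=[Q_v(t)+a_v(t+1)-\sigma_v(t+1)]_+ .
\]
We measure performance by the average total queue length over the worst horizon,
\[
\bar Q=\sup_{t\ge1}\ \frac1t\sum_{t'=1}^{t}\sum_{v\in V}E[Q_v(t')].
\]

A \emph{PGD step} \cite{NTS,JLNSW} on a set $U\subseteq V$ with fugacity $\lambda$ works as follows. Each link
of $U$ sends an INTENT signal with probability $1/(\Delta+1)$. The senders that hear no neighbor form an
independent set $\mathbf d$, the \emph{decision schedule}. A link of $\mathbf d$ with no active neighbor is
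then active with probability $\lambda/(1+\lambda)$ and inactive otherwise. All other links keep their states.
Every $v\in U$ satisfies
\[
\Pr(v\in\mathbf d)\ge q:=\frac{1}{e(\Delta+1)} .
\]

Our fugacity moves on a grid between $\Delta^{-1/2}$ and $1$. Let $\epsilon\in(0,1/4]$ be a constant depending
only on $\Delta$, to be fixed in Section~\ref{sec:finish}. Put
\[
L=\tfrac12\log\Delta,\quad h=\big\lceil L\sqrt{n/\epsilon}\,\big\rceil,\quad J=2h,\quad s=L/J ,
\]
so that $L>1$ and $ns^2\le\epsilon$. The fugacity at \emph{level} $j\in\{0,\dots,J\}$ is
$\lambda_j=e^{js-L}$. Further, let
\begin{gather*}
c_j=\big(\min\{j+1,\,J-j\}/h\big)^2\qquad(-1\le j\le J),\\
\kappa=\frac{\epsilon q}{18},\qquad T=\frac{1}{\kappa\epsilon s^2}=O(n).
\end{gather*}

\noindent\hrulefill\\
\textbf{Algorithm 1 (Contention Among the Links of $U$)}
\begin{enumerate}
\item All links of $U$ start inactive. From the shared random sequence, draw a uniform level $j$ and an
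independent geometric variable $\tau\in\{0,1,\dots\}$ with mean $T$.
\item In each of $\tau$ slots, use the shared sequence to select one of three actions:
\begin{itemize}
\item with probability $\kappa c_j$, raise $j$ by one;
\item with probability $\kappa c_{j-1}$, lower $j$ by one;
\item otherwise, make a PGD step on $U$ with fugacity $\lambda_j$.
\end{itemize}
\item The output $\sigma$ is the set of active links of $U$.
\end{enumerate}
\noindent\hrulefill\medskip

Unlike in simulated tempering \cite{MP}, the level moves without regard to the schedule. Every link can
therefore follow it without communication.

\section{A Service Guarantee Without Mixing}\label{sec:service}

Define
\[
K=2\Delta+2,\qquad \omega=\log(3L),\qquad \gamma=\frac{L^2}{288\,\Delta\,\omega}.
\]

\begin{theorem}\label{thm:service}
For every $\Delta\ge16$ there is a choice of $\epsilon$ with the following property. For every graph $G$ of
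maximum degree at most $\Delta$, every $U\subseteq V$, and every $\mathbf x\in\Lambda$ with $x_v\ge1/K$ for
all $v$, the output of Algorithm 1 on $G[U]$ satisfies
\begin{equation}\label{eq:service}
E\Big[\sum_{v\in\sigma}\frac1{x_v}\Big]\ge\gamma|U| .
\end{equation}
\end{theorem}

Thus the ratio of the service of a link to its share $x_v$ is at least $\gamma$ on average over $U$. The
algorithm does not know $\mathbf x$, so this holds for all such $\mathbf x$ simultaneously.

\begin{remark}
The idea of the proof is as follows. Let $N$, $X$ and $S$ be the means of $|\sigma|$, $\sum_{v\in\sigma}x_v$
and $\sum_{v\in\sigma}1/x_v$, as functions of $u=\log\lambda$. In equilibrium $dN/du$ is the variance of
$|\sigma|$. Conditioning on the links outside an independent set drawn with marginals $\mathbf x$ shows that
this variance is at least $X/2\ge N^2/(2S)$. Integrating over an interval of length $L$ forces the average of
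$S$ to be at least $L/2$ times the initial value of $N$. Out of equilibrium the variance formula is not
available. We show that the random walk restores the inequality $dN/du\ge X/2$ in an averaged form.
\end{remark}

\section{Proof of the Service Guarantee}\label{sec:proof}

\subsection{Preliminaries}

Fix $U$ and $\mathbf x$, and let $m=|U|$. In this section all schedules and neighborhoods are those of $G[U]$.
Let $P_j$ be the transition matrix of a PGD step at level $j$. It is reversible with respect to
$\mu_j(\sigma)\propto\lambda_j^{|\sigma|}$.

The level walk is symmetric, so the final level is uniform. Let $p_j$ be the law of the output given that the
final level is $j$. It has full support, because $P_j$ is irreducible and $\tau$ is unbounded. Write
\[
N_j=E_{p_j}|\sigma|,\quad X_j=E_{p_j}\sum_{v\in\sigma}x_v,\quad S_j=E_{p_j}\sum_{v\in\sigma}\frac1{x_v}.
\]
The left side of (\ref{eq:service}) is $\frac1{J+1}\sum_jS_j$.

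We work with the unit vectors $\psi_j=\sqrt{p_j}$ in the Euclidean space indexed by schedules. For
$W\subseteq U$, a \emph{$W$-fiber} is the set of all schedules with a given value of $\sigma\setminus W$. Let
$\Pi^j_W$ be the orthogonal projection onto the vectors that are proportional to $\sqrt{\mu_j}$ on every
$W$-fiber. This is the matrix that resamples $\sigma\cap W$ under $\mu_j$, conjugated by $\sqrt{\mu_j}$. Since
a PGD step resamples $\sigma\cap\mathbf d$, with $f_j=p_j/\mu_j$ we have
\begin{align}
\cE_j&:=E_{\mathbf d}\|\psi_j-\Pi^j_{\mathbf d}\psi_j\|^2\nonumber\\
&=\tfrac12\sum_{\sigma,\sigma'}\mu_j(\sigma)P_j(\sigma,\sigma')
\Big(\sqrt{f_j(\sigma)}-\sqrt{f_j(\sigma')}\Big)^2.\label{eq:dirichlet}
\end{align}
Put $\delta_j=\sqrt{\cE_j/q}$. For any function $g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:compare}
\Big|E_{p_j}g-\sum_\sigma g\,(\Pi^j_W\psi_j)^2\Big|\le2\|g\|_\infty\|\psi_j-\Pi^j_W\psi_j\| .
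\end{equation}
On each $W$-fiber, the weights $(\Pi^j_W\psi_j)^2$ are proportional to $\mu_j$.

\begin{lemma}\label{lem:block}
For every independent set $I\subseteq U$, we have $\|\psi_j-\Pi^j_I\psi_j\|\le\delta_j$.
\end{lemma}

\begin{IEEEproof}
We drop the index $j$. The projections $\Pi_{\{v\}}$, $v\in I$, commute, and their product over
$I'\subseteq I$ is $\Pi_{I'}$. Decompose $\psi$ orthogonally as $\sum_{A\subseteq I}\psi_A$, where $\psi_A$ is
annihilated by $\Pi_{\{v\}}$ for $v\in A$ and fixed by it for $v\in I\setminus A$. The range of
$\Pi_{\mathbf d}$ lies in that of $\Pi_{\mathbf d\cap I}$. Hence
\begin{align*}
\cE&\ge E_{\mathbf d}\|\psi-\Pi_{\mathbf d\cap I}\psi\|^2
=\sum_A\Pr(\mathbf d\cap A\ne\emptyset)\|\psi_A\|^2\\
&\ge q\sum_{A\neq\emptyset}\|\psi_A\|^2=q\|\psi-\Pi_I\psi\|^2 .
\end{align*}
\end{IEEEproof}

\subsection{Growth of the Schedule with the Fugacity}

Two laws that are nearly invariant at different fugacities cannot be too close. The next lemma measures their
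distance in terms of $X_j$.

\begin{lemma}\label{lem:apart}
For $0\le j<J$,
\[
4\|\psi_{j+1}-\psi_j\|^2\ge s^2\Big(\frac{X_j}2-2\epsilon m\Big)
-\frac9\epsilon\big(\delta_j^2+\delta_{j+1}^2\big).
\]
\end{lemma}

\begin{IEEEproof}
Fix an independent set $I\subseteq U$. Let $\phi=\Pi^j_I\psi_j$ and
\[
Y=\|\phi-\Pi^{j+1}_I\phi\|^2,\qquad F=\sum_\sigma|\sigma\cap I|\,\phi(\sigma)^2\le m .
\]
Consider an $I$-fiber in which $\ell$ links of $I$ have no active neighbor. This fiber is a cube
$\{0,1\}^\ell$. On it, the range of $\Pi^j_I$ is spanned by the $\ell$-th tensor power of
$(\cos\alpha_j,\sin\alpha_j)$, where $\alpha_j=\arctan\sqrt{\lambda_j}$. With $\theta=\alpha_{j+1}-\alpha_j$,
the fiber therefore contributes to $Y$ its $\phi^2$-mass times $1-\cos^{2\ell}\theta$.

The derivative of $\arctan\sqrt\lambda$ with respect to $\log\lambda$ is $\sqrt\lambda/(2+2\lambda)$, which
increases on $(0,1]$. So $s\sqrt{\lambda_j}/(2+2\lambda_j)\le\theta\le s/4$, and in particular
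$\ell\theta^2\le\epsilon$. Using $\cos^2\theta\le e^{-\theta^2}$ and $\lambda_j\le1$, we get
\[
4(1-\cos^{2\ell}\theta)\ge4(1-\epsilon)\ell\theta^2
\ge(1-\epsilon)\frac{s^2}{2}\cdot\frac{\ell\lambda_j}{1+\lambda_j}.
\]
The last fraction is the mean of $|\sigma\cap I|$ on the fiber under $\mu_j$. Summing over the fibers gives
$4Y\ge(1-\epsilon)s^2F/2$.

By Lemma~\ref{lem:block} and the triangle inequality,
$\sqrt Y\le\|\psi_{j+1}-\psi_j\|+\delta_j+\delta_{j+1}$. Since
$(a+b)^2\le(1+\epsilon)(a^2+b^2/\epsilon)$, it follows that
\begin{align*}
4\|\psi_{j+1}-\psi_j\|^2&\ge\frac{4Y}{1+\epsilon}-\frac8\epsilon(\delta_j^2+\delta_{j+1}^2)\\
&\ge\frac{s^2F}{2}-\epsilon s^2m-\frac8\epsilon(\delta_j^2+\delta_{j+1}^2).
\end{align*}
By (\ref{eq:compare}), $F\ge E_{p_j}|\sigma\cap I|-2m\delta_j$. Also
$s^2m\delta_j\le\epsilon s^2m+\delta_j^2$, because $s^2m\le\epsilon$. This proves the lemma with
$E_{p_j}|\sigma\cap I|$ in place of $X_j$. Since $\mathbf x\in\Lambda$, we may average over a random $I$ with
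$\Pr(v\in I)=x_v$ for all $v\in U$.
\end{IEEEproof}

\begin{lemma}\label{lem:growth}
We have
\begin{equation}\label{eq:growth}
\sum_{j<J}c_j(N_{j+1}-N_j)\ge\frac s2\sum_{j<J}c_jX_j-4\epsilon Lm
\end{equation}
and
\begin{equation}\label{eq:small}
\sum_{j<h}\delta_j\le\epsilon h .
\end{equation}
\end{lemma}

\begin{IEEEproof}
If a chain with transition matrix $\mathbf P$ and initial law $\pi_0$ is stopped at the time $\tau$, its law
$\pi$ satisfies $\pi-\pi_0=T(\pi\mathbf P-\pi)$. For the pair (level, schedule), this reads
\begin{align*}
\frac{\mathbf 1_\emptyset-p_j}{T}={}&\eta_j(p_j-p_jP_j)+\kappa c_j(p_j-p_{j+1})\\
&+\kappa c_{j-1}(p_j-p_{j-1}).
\end{align*}
Here $\mathbf 1_\emptyset$ is the point mass at the empty schedule, and
$\eta_j=1-\kappa(c_j+c_{j-1})\ge1/2$. Take the inner product with
\[
g_j(\sigma)=\log p_j(\sigma)-|\sigma|\log\lambda_j
\]
and sum over $j$.

On the left we have $g_j(\emptyset)\le0$, and Jensen's inequality gives
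$-E_{p_j}g_j\le\log\sum_\sigma\lambda_j^{|\sigma|}\le m$. So the left side is at most $(J+1)m/T$. The right
side equals
\[
\sum_j\eta_j\langle p_j-p_jP_j,g_j\rangle+\kappa\sum_{j<J}c_j\langle p_{j+1}-p_j,\,g_{j+1}-g_j\rangle .
\]
We apply $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ to both sums. The function $g_j$ differs from $\log f_j$ by
a constant, so reversibility and (\ref{eq:dirichlet}) give $\langle p_j-p_jP_j,g_j\rangle\ge4\cE_j$. In the
second sum, $g_{j+1}-g_j=\log(p_{j+1}/p_j)-s|\sigma|$. Therefore
\begin{multline*}
2\sum_j\cE_j+\kappa\sum_{j<J}c_j\Big(4\|\psi_{j+1}-\psi_j\|^2-s(N_{j+1}-N_j)\Big)\\
\le(J+1)m/T\le2\kappa\epsilon sLm .
\end{multline*}
Now insert Lemma~\ref{lem:apart}. Since $c_j\le1$ and $18\kappa=\epsilon q$, the terms in $\delta$ cost at
most $\sum_j\cE_j$. We are left with
\begin{equation}\label{eq:balance}
\frac1{\kappa s}\sum_j\cE_j+\sum_{j<J}c_j\Big(\frac{sX_j}2-(N_{j+1}-N_j)\Big)\le4\epsilon Lm ,
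\end{equation}
which implies (\ref{eq:growth}).

The sequence $c_j$ rises from $0$ to $1$ and then falls to $0$, so
\[
\sum_{j<J}c_j(N_{j+1}-N_j)=\sum_{j\le J}(c_{j-1}-c_j)N_j\le m .
\]
Hence (\ref{eq:balance}) also gives
$\sum_j\cE_j\le\kappa sm(1+4\epsilon L)\le2\kappa s^2Jm\le2\kappa\epsilon J$. That is,
$\sum_j\delta_j^2\le2\epsilon^2h/9$, and (\ref{eq:small}) follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{A Local Bound}

Lemma~\ref{lem:growth} needs a starting value for $N_j$. We get one from a weighted form of the argument of
\cite{Shearer,Alon}, transferred to nearly invariant laws as in \cite{LMRRW}.

\begin{lemma}\label{lem:local}
There is a constant $C$, depending only on $\Delta$ and not on $\epsilon$, such that for all $j$,
\[
\omega N_j+\frac{S_j}{L}\ge m\Big(\frac{L}{8\Delta}-C\delta_j\Big).
\]
\end{lemma}

\begin{IEEEproof}
Write $\lambda=\lambda_j$. Let $H$ be an induced subgraph with independence number $\alpha(H)$. Let
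$Z=\sum_\sigma\lambda^{|\sigma|}$, summed over the schedules of $H$, and let $E_H$ denote expectation under
$\lambda^{|\sigma|}/Z$. We claim that
\begin{equation}\label{eq:logZ}
E_H\sum_{u\in\sigma}\log(3/x_u)\ge\tfrac12\log Z .
\end{equation}
Indeed, $\sum_{u\in H}x_u\le\alpha(H)$ because $\mathbf x\in\Lambda$, and
$\lambda/3\le\frac12\log(1+\lambda)$ because $\lambda\le1$. Hence
\[
Z\,E_H\prod_{u\in\sigma}\frac{x_u}3\le\prod_{u\in H}\Big(1+\frac{\lambda x_u}{3}\Big)
\le(1+\lambda)^{\alpha(H)/2}\le\sqrt Z,
\]
and (\ref{eq:logZ}) follows from Jensen's inequality.

Fix $v\in U$ with neighbor set $\mathcal N_v$. Let $W=\mathcal N_v\cup\{v\}$ and
\[
g(\sigma)=\Delta\sigma_v+\sum_{u\in\mathcal N_v}\sigma_u\log(3/x_u).
\]
On a $W$-fiber, let $H$ be induced by the links of $\mathcal N_v$ that have no active neighbor outside $W$.
Then $\sigma\cap W$ is either $\{v\}$ or a schedule of $H$. By (\ref{eq:logZ}), $Z\ge1\ge\lambda$ and
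$\Delta\lambda\ge e^L$, the mean of $g$ on the fiber under $\mu_j$ is at least
\[
\frac{\Delta\lambda+\frac12Z\log Z}{\lambda+Z}\ge\frac{e^L}{2Z}+\frac{\log Z}{4}\ge\frac L8 .
\]
For the last step, use the second term if $\log Z\ge L/2$ and the first term otherwise.

Next consider the positive semidefinite operator $\sum_{u\in W}(\mathrm{Id}-\Pi^j_{\{u\}})$. It acts on each
$W$-fiber separately. Its kernel on a fiber is spanned by $\sqrt{\mu_j}$, since single-link updates connect
the fiber. Its matrix there is determined by a graph on at most $\Delta+1$ vertices, and is continuous in
$\lambda\in[\Delta^{-1/2},1]$. By compactness, its nonzero eigenvalues are at least some $1/C'>0$ that depends
only on $\Delta$. Lemma~\ref{lem:block}, applied to single links, then gives
\[
\|\psi_j-\Pi^j_W\psi_j\|^2\le C'(\Delta+1)\delta_j^2 .
\]
Since $x_u\ge1/K$, the function $g-L/8$ is bounded in terms of $\Delta$. Applying (\ref{eq:compare}) to it
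yields $E_{p_j}g\ge L/8-C\Delta\delta_j$ for a suitable $C$. Sum over $v$ and divide by $\Delta$ to get
\[
E_{p_j}\sum_{u\in\sigma}\big(1+\log(3/x_u)\big)\ge m\Big(\frac L{8\Delta}-C\delta_j\Big).
\]
Finally, $1+\log(3/x)=\omega+1+\log\frac1{Lx}\le\omega+\frac1{Lx}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:service}}\label{sec:finish}

Sum (\ref{eq:growth}) by parts, multiply by $h^2$, and discard the terms $X_j$ with $j\le h$. This gives
\begin{multline*}
\sum_{j<h}(2j+1)N_j\le\sum_{i<h}\Big((2i+1)N_{J-i}-\frac{si^2}{2}X_{J-i}\Big)\\
+4\epsilon Lh^2m .
\end{multline*}
For $0<x\le1$ we have $2i+1-si^2x/2\le1+2/(sx)\le3/(sx)$. Applying this to each active link, we see that the
sum on the right is at most $(3/s)\sum_{j>h}S_j$.

For the left side, use Lemma~\ref{lem:local} and (\ref{eq:small}), together with $\omega\ge1$ and
$2j+1\le2h=L/s$:
\[
\sum_{j<h}(2j+1)N_j\ge\frac{h^2mL}{8\Delta\omega}-\frac1s\sum_{j<h}S_j-2C\epsilon h^2m .
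\]
Choose $\epsilon\le1/4$ so that $(4L+2C)\epsilon\le L/(16\Delta\omega)$. The two bounds then give
\[
\frac3s\sum_jS_j\ge\frac{h^2mL}{16\Delta\omega}.
\]
Since $J+1\le3h$ and $sh=L/2$, we conclude that $\frac1{J+1}\sum_jS_j\ge\gamma m$.\hfill$\blacksquare$

\section{CSMA Scheduling with Polynomial Queue Lengths}\label{sec:delay}

\subsection{The Scheduling Algorithm}

Theorem~\ref{thm:service} controls an average over the contending links, whereas stability concerns every
link. To bridge the gap we sort the links into classes by queue length and let higher classes contend first.
Put
\begin{gather*}
T_0=\lceil(T+1)\log(2K/\gamma)\rceil,\qquad B=\lceil\log_2(2n)\rceil,\\
R=\lceil2\log_2L\rceil,\qquad M=2BT_0=O(n\log n).
\end{gather*}

\noindent\hrulefill\\
\textbf{Algorithm 2 (One Frame of $M$ Slots)}
\begin{enumerate}
\item Every link turns inactive and computes its \emph{class} $b_v=\min\{B,\lfloor Q_v/M\rfloor\}$. A uniform
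residue $i$ modulo $R$ is drawn from the shared sequence.
\item For $b=B,B-1,\dots,1$, stage $b$ lasts $T_0$ slots. If $b\equiv i\pmod R$, the links of class $b$ that
sense no active neighbor at the start of the stage run Algorithm 1 with fresh randomness, cut off after $T_0$
slots. A link keeps its state whenever it is not running Algorithm 1.
\item The resulting schedule is held for the last $M/2$ slots.
\end{enumerate}
\noindent\hrulefill\medskip

Periodic restarts of CSMA were used earlier in \cite{LM}. Keeping one residue class of geometrically spaced
weights is a standard device in approximation algorithms.

\begin{theorem}\label{thm:main}
Fix $\Delta\ge16$ and let
\[
\rho=\frac{\gamma}{192R}\ \ge\ \frac c\Delta\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^2,
\]
where $c>0$ is an absolute constant. For every graph of maximum degree at most $\Delta$ and every
$\boldsymbol\nu\in\rho\Lambda$, Algorithm 2 satisfies $\bar Q=O(n^2\log n)$. The implied constant depends only
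on $\Delta$.
\end{theorem}

\subsection{Delay Performance}

Since $G$ is $(\Delta+1)$-colorable, $\frac1{\Delta+1}\mathbf 1\in\Lambda$. By convexity, the vector
\[
\mathbf x=\frac{\boldsymbol\nu}{2\rho}+\frac{\mathbf 1}{K}
\]
lies in $\Lambda$. It satisfies $x_v\ge1/K$ and $\nu_v/x_v\le2\rho$. In a given frame, let $w_v=2^{b_v}$ if
$b_v\ge1$ and $w_v=0$ otherwise. Write $w(U)=\sum_{v\in U}w_v$.

\begin{lemma}\label{lem:weighted}
Given the queues at the start of a frame, the schedule $\sigma$ held in Step 3 satisfies
\[
E\Big[\sum_{v\in\sigma}\frac{w_v}{x_v}\Big]\ge\frac{\gamma}{3R}\,w(V).
\]
\end{lemma}

\begin{IEEEproof}
The cutoff occurs with probability at most $\gamma/(2K)$, and the sum in (\ref{eq:service}) is at most $K|U|$.
So (\ref{eq:service}) holds for the truncated algorithm with $\gamma/2$ in place of $\gamma$.

Condition on the residue $i$, and let $Y=\sum_{v\in\sigma}w_v/x_v$. The links with $b_v\ge1$ and $b_v\equiv i$
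split into the set $V'$ of those that contend and the set $V''$ of those that find an active neighbor.
Conditioning on the earlier stages and applying the truncated guarantee in each stage, we get
$E[Y]\ge\frac\gamma2E[w(V')]$.

Each link of $V''$ has a neighbor in $\sigma$ whose class is higher by at least $R$. Since
$2^R\ge L^2\ge\gamma\Delta$,
\[
w(V'')\le\Delta2^{-R}\sum_{v\in\sigma}w_v\le Y/\gamma .
\]
Thus $w(V'\cup V'')\le3E[Y]/\gamma$. Averaging over $i$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
As in \cite{JLNSW}, we take a Lyapunov function that is eventually linear, and then square its excess over a
threshold. Let
\[
\Phi(y)=\int_0^y2^{\min\{B,\,z/M\}}dz,\qquad\cL=\sum_v\frac{\Phi(Q_v)}{x_v}.
\]
A superscript $+$ denotes the value one frame later.

Let $A_v,D_v\le M$ be the numbers of arrivals and departures at $v$ during the frame. We have
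$\Phi'\le4(w_v+1)$ on $[0,Q_v+M]$. If $b_v\ge1$, then $\Phi'\ge w_v/2$ on $[Q_v-M,\infty)$. In that case $v$
also has a packet to send in every slot of the frame, so $D_v\ge\sigma_vM/2$. Hence, for all $v$,
\[
\Phi(Q_v^+)-\Phi(Q_v)\le4(w_v+1)A_v-\tfrac14Mw_v\sigma_v .
\]
By Lemma~\ref{lem:weighted} and the choice of $\rho$,
\begin{align}
E[\cL^+-\cL\mid\mathbf Q]&\le8\rho M\big(w(V)+n\big)-\frac{\gamma M}{12R}w(V)\nonumber\\
&=8\rho M\big(n-w(V)\big).\label{eq:drift}
\end{align}
Fix $k\ge1$, and let $\langle\cdot\rangle$ denote the expectation averaged over the starts of the first $k$
frames. Initially $\cL=0$, so summing (\ref{eq:drift}) gives
\begin{equation}\label{eq:meanw}
\langle w(V)\rangle\le n .
\end{equation}

Let $\Gamma=[\cL-2KnM2^B]_+$. Since $\Phi(BM)\le2M2^B$, some link has class $B$ whenever $\Gamma>0$. Then
$w(V)\ge2^B\ge2n$, and (\ref{eq:drift}) is at most $-4\rho M2^B$. In all cases,
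\[
|\cL^+-\cL|\le4KM\big(w(V)+n\big),\qquad w(V)+n\le2n2^B .
\]
From $(\Gamma^+)^2-\Gamma^2\le2\Gamma(\cL^+-\cL)+(\cL^+-\cL)^2$ we obtain
\begin{multline*}
E[(\Gamma^+)^2-\Gamma^2\mid\mathbf Q]\\
\le-8\rho M2^B\Gamma+32K^2M^2n2^B\big(w(V)+n\big).
\end{multline*}
Summing over the frames and using (\ref{eq:meanw}) yields $\langle\Gamma\rangle\le8K^2Mn^2/\rho$. Therefore
\[
2^{-B}\langle\cL\rangle\le2KnM+4K^2nM/\rho=O(nM).
\]

Finally, $\min\{Q_v,BM\}\le M(w_v+1)$ and $\Phi(Q_v)\ge2^B[Q_v-BM]_+$. So
\[
\Big\langle\sum_vQ_v\Big\rangle\le M\langle w(V)+n\rangle+2^{-B}\langle\cL\rangle=O(nM),
\]
uniformly in $k$. Within a frame the total queue length grows by at most $nM$. Hence
$\bar Q=O(nM)=O(n^2\log n)$.
\end{IEEEproof}

\begin{remark}
The queue vector at the starts of frames is a Markov chain, and (\ref{eq:drift}) is at most $-8\rho Mn$ outside
the finite set $\{\max_vQ_v<BM\}$. So this set is reached in finite expected time from every state.
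\end{remark}

\begin{remark}
If $G$ is triangle-free, the neighborhood graphs $H$ in the proof of Lemma~\ref{lem:local} have no edges, and
so $E_H|\sigma|\ge\frac12\log Z$. The weights $\log(3/x_u)$ can then be replaced by $1$, and $\omega$ by $2$.
This gives $\rho=\Omega(\log^2\Delta/(\Delta\log\log\Delta))$.
\end{remark}

\section{Limits of Other Schedulers}\label{sec:limits}

\subsection{Fixed-Parameter CSMA}

Fixed-parameter PGD-CSMA \cite{JLNSW} makes a PGD step on $V$ in every slot, with a constant fugacity
$\lambda_v$ at each link. The decision schedules may be drawn independently from any law on independent sets
that selects every link with positive probability. The stationary law is
$\mu(\sigma)=Z^{-1}\prod_{v\in\sigma}\lambda_v$. A bottleneck argument of the usual kind (cf.\ \cite{MWW})
shows that, for large $\Delta$, the loads of Theorem~\ref{thm:main} are beyond its reach when the fugacities
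are at most one.

\begin{theorem}\label{thm:fixed}
For $\Delta\ge500$ and all large even $n$, there are a bipartite graph of maximum degree at most $\Delta$ and
a vector $\boldsymbol\nu\in\frac{80\log\Delta}{\Delta}\Lambda$ such that fixed-parameter PGD-CSMA has
$\bar Q\ge e^{\Omega(n)}$ for every choice of fugacities in $(0,1]$.
\end{theorem}

\begin{IEEEproof}
Let $n=2m$ and $\beta=2\log\Delta/\Delta$. Join two sets $V_1,V_2$ of size $m$ by $\Delta$ independent uniform
perfect matchings. Put $b=\lceil\beta m\rceil$. The expected number of pairs of $b$-sets, one on each side,
with no edge between them is at most $[(e/\beta)^2e^{-\beta\Delta}]^b<1$. So we can fix a graph in which every
schedule has fewer than $\beta m$ links on at least one side. Give every link the rate $\nu=20\beta\le1/2$.
Then $\boldsymbol\nu\in40\beta\Lambda$.

If some $\lambda_v<\nu$, that queue grows linearly. So assume $\nu\le\lambda_v\le1$ for all $v$. Then
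$Z\ge\prod_{v\in V_i}(1+\lambda_v)\ge e^{16\beta m}$ for $i=1,2$. Let $\mathcal S_0$ be the set of schedules
with equally many links on both sides. They have fewer than $2\beta m$ links, and
$1+\lambda/4\le(1+\lambda)^{3/8}$ for $\lambda\le1$. Hence
\[
\mu(\mathcal S_0)\le\frac{4^{2\beta m}}{Z}\prod_{v}\Big(1+\frac{\lambda_v}4\Big)
\le4^{2\beta m}Z^{-1/4}\le e^{-\beta m}.
\]
After possibly exchanging the sides, the set $\mathcal S_1$ of schedules with more links in $V_1$ than in
$V_2$ has $\mu(\mathcal S_1)\ge0.4$.

A PGD step can be carried out as at most $n$ single-link updates, each of which preserves $\mu$. Such updates
can leave $\mathcal S_1$ only through $\mathcal S_0$. So with probability at least $0.3$, the stationary chain
stays in $\mathcal S_1$ throughout a given window of $t_0=\lfloor e^{\beta m}/(10n)\rfloor$ slots. In that
event the links of $V_2$ send at most $\beta mt_0$ packets in the window. Their arrivals are independent of
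the schedules and have mean $20\beta mt_0$. Thus
$\liminf_t\sum_vE[Q_v(t)]\ge0.3\cdot19\beta mt_0=e^{\Omega(n)}$.
\end{IEEEproof}

\subsection{Polynomial-Time Schedulers}

A \emph{unique game} is a bipartite graph with sides $\mathcal U$ and $\mathcal Y$, together with a
permutation $\pi_{uy}$ of a label set $[\ell]$ on each edge. A labeling satisfies the edge $uy$ if $\pi_{uy}$
maps the label of $u$ to that of $y$. Dinur and Kol \cite{DK} proposed the following variant of the Unique
Games Conjecture.

\begin{conjecture}[Covering Unique Games]\label{conj}
There is an integer $c_0$ such that for every $\xi>0$ there is an $\ell$ for which it is NP-hard to distinguish
the following two cases.
\begin{itemize}
\item Yes: there are $c_0$ labelings such that, for each $u\in\mathcal U$, one of them satisfies all edges at
$u$.
\item No: every labeling satisfies at most a fraction $\xi$ of the edges.
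\end{itemize}
\end{conjecture}

Call a scheduler \emph{efficient} if it computes the schedule of slot $t$ in randomized time polynomial in $n$
and $t$. It may know $G$, $\boldsymbol\nu$ and the whole history.

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj} and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. There is a constant $C_0$ such that,
for every sufficiently large fixed $\Delta$, no efficient scheduler has $\bar Q\le\mathrm{poly}(n)$ for all
graphs of maximum degree at most $\Delta$ and all $\boldsymbol\nu\in C_0\frac{\log^2\Delta}{\Delta}\Lambda$.
\end{theorem}

The proof is in the Appendix.

\section{Conclusion}\label{sec:conclusion}

On bounded-degree graphs, a scheduler built on parallel Glauber dynamics can keep the queues polynomial without
any bound on the mixing time. With a shared, slowly fluctuating fugacity and queue-based priorities, it serves
a fraction of the capacity region of order $(\log\Delta/\log\log\Delta)^2/\Delta$. Under
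Conjecture~\ref{conj} and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the best fraction for efficient schedulers is
therefore $(\log\Delta)^{2-o(1)}/\Delta$. One factor $\log\log\Delta$ is lost in Lemma~\ref{lem:local} and the
other in Lemma~\ref{lem:weighted}, and we do not know whether either loss is necessary. We also do not know
whether the restarts, or the shared random sequence, can be removed.

\appendix[Proof of Theorem~\ref{thm:hard}]

We use the coloring reduction of Dinur, Mossel and Regev \cite{DMR}, followed by the random sparsification of
Austrin, Khot and Safra \cite{AKS}. Put
\[
k=\lceil\log\Delta\rceil+2,\qquad r=200\lceil\log\Delta\rceil/\Delta,\qquad\eta=r^2/100,
\]
with $\Delta$ so large that $8r\le1$. Let $z,z'\in[k]^\ell$ be random, with the pairs $(z_i,z_i')$ independent
and uniform among pairs of distinct symbols. For $g:[k]^\ell\to[0,1]$, the usual low-degree influences
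$\mathrm{Inf}_i^{\le d}(g)$ are convex in $g$, are at most $1$, and sum to at most $d$.

By \cite[Theorem 3.1]{DMR}, there are $d$ and $\theta>0$, depending only on $k$ and $\eta$, with the following
property. If $\mathrm{Inf}_i^{\le d}(g)<\theta$ for all $i$, then $E[g(z)g(z')]+\eta$ is at least the
probability that two standard Gaussians with correlation $-1/(k-1)$ both lie in a given half-line of measure
$E[g]$. Bounding this probability by Borell's reverse hypercontractive inequality \cite{Borell,MORSS} gives,
for such $g$,
\begin{equation}\label{eq:dmr}
E[g(z)g(z')]\ge E[g]^{\,2+2/(k-2)}-\eta .
\end{equation}

\emph{Construction.} Take a game from Conjecture~\ref{conj} with $\xi<\eta\theta^2/(4d)$. For each
$u\in\mathcal U$ and $\zeta\in[k]^\ell$, create $\deg(u)$ copies of the vertex $(u,\zeta)$. Let $N$ be the
total number of vertices, which we may assume to be large. A \emph{random pair} is drawn as follows. Choose
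$y\in\mathcal Y$ with probability proportional to its degree, two independent uniform neighbors $u,u'$ of $y$,
and $z,z'$ as above. Then take independent uniform copies of $(u,z\circ\pi_{uy})$ and
$(u',z'\circ\pi_{u'y})$. Each member of the pair is uniform among the $N$ vertices.

Draw $\lfloor\Delta N/8\rfloor$ independent random pairs as edges, and delete the vertices of degree above
$\Delta$. The resulting graph $G$ has $n\ge3N/4$ vertices.

\emph{Yes case.} For each $u$, pick one of the $c_0$ labelings that satisfies all edges at $u$. Color the
copies of $(u,\zeta)$ by the index of this labeling together with the coordinate of $\zeta$ at the label of
$u$. If both members of a random pair use the same labeling, these coordinates are $z_i$ and $z'_i$, where $i$
is the label of $y$, and so they differ. Hence $G$ is $c_0k$-colorable, and
$8r\mathbf 1\in8rc_0k\,\Lambda$. Note that $8rc_0k\le C_0\log^2\Delta/\Delta$ for a constant $C_0$.

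\emph{No case.} Let $\mathcal A$ be a set of $\lceil rN\rceil$ vertices, and let $f_u(\zeta)$ be the fraction
of the copies of $(u,\zeta)$ that lie in $\mathcal A$. Let $g_y(z)$ be the average of $f_u(z\circ\pi_{uy})$
over the neighbors $u$ of $y$. A random pair lies in $\mathcal A$ with probability $E[g_y(z)g_y(z')]$, and
$E[g_y(z)]\ge r$.

Call $y$ \emph{influential} if $\mathrm{Inf}_i^{\le d}(g_y)\ge\theta$ for some $i$, and label it with such an
$i$. By convexity, at least a fraction $\theta/2$ of its neighbors $u$ have influence at least $\theta/2$ at
the coordinate $\pi_{uy}^{-1}(i)$ of $f_u$. Label each $u$ with a random one of its at most $2d/\theta$
coordinates of such influence, if it has any. In expectation this satisfies at least a fraction
$\Pr(y\text{ is influential})\cdot\theta^2/(4d)$ of the edges. So $\Pr(y\text{ is influential})<\eta$.

By (\ref{eq:dmr}), Jensen's inequality and $r\ge1/\Delta$, a random pair lies in $\mathcal A$ with probability
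at least
\[
r^{2+2/(k-2)}-2\eta\ge e^{-2}r^2-2\eta\ge r^2/10 .
\]
Thus $\mathcal A$ contains no sampled edge with probability at most $e^{-r^2\Delta N/90}\le\Delta^{-20rN/9}$.
There are at most $\Delta^{2rN}$ choices of $\mathcal A$. So with probability $1-o(1)$, every schedule of $G$
has fewer than $rN\le2rn$ links.

\emph{Distinguishing the cases.} Suppose that an efficient scheduler guarantees $\bar Q\le p(n)$ for a
polynomial $p$ under the conditions of the theorem. Simulate it on $G$ with $\boldsymbol\nu=8r\mathbf 1$ for
$t=2\lceil20p(n)/r\rceil$ slots, and record the time average of the total queue length. Answer No if the
scheduler exceeds its time bound or outputs an infeasible schedule.

In the Yes case, the recorded average is at most $10p(n)$ with probability at least $0.9$. In the No case, with
probability $1-o(1)$, at least $3rnt$ packets arrive in the first $t/2$ slots and at most $2rnt$ leave in all
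$t$ slots. The average is then at least $rnt/2\ge20p(n)$. This decides an NP-hard problem in randomized
polynomial time, a contradiction.\hfill$\blacksquare$

\end{document}
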